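# Isolated Gradients and the Worst-Case Sample Complexity of Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical deblurring methods estimate the blur from a few salient, isolated gradients. We prove that, for independent gradients and in the worst case over kernels, such features are necessary. We observe $N$ noisy pixels blurred by a kernel of large radius $S$, with $\log N\le S^{2/5}$. The gradients follow an arbitrary Gaussian scale mixture, and a gradient is called $R$-isolated if it exceeds $R$ times the $\ell_2$ norm of its neighbours.

Suppose that the dynamic range is polynomial in $S$ and that $1\le R\le S^{2/5}/\log N$. If $R$-isolation at a radius slightly below $S$ has probability at most $N^{-20}$, then every estimator has error at least $c/(R\log N\log^3S)$ on some nonnegative kernel, even if it knows the prior. Conversely, suppose that $N\ge S^C$ and that $R$-isolation at radius $2S$, with the noise counted among the neighbours, has probability at least $N^{-c}$. Then a polynomial-time algorithm that knows neither the prior nor the noise level recovers every kernel to within $C(\log N)^{3/2}/R$.

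These bounds settle the cost of the standard priors under polynomially small noise. For the hyper-Laplacian prior, a fixed small error requires $S^{\Theta(\log S)}$ pixels. For Bernoulli–Gaussian gradients with $\lambda\le S^{1/3}$ spikes per kernel area, error $1/S$ requires $e^{\lambda}$ pixels, up to powers of $\log S$ in the exponent.

## 1 Introduction

Since the work of Fergus et al. [2], single-image deblurring has become a practical tool. Its theory has lagged behind on a basic question: what must an image contain, and how large must it be, for the blur to be recoverable?

We use the usual formation model in the gradient domain,
$$y=x\star k+\sigma\eta. \tag{1}$$
Here $x$ is a derivative of the sharp image, $k$ is the kernel, $\eta$ is standard white Gaussian noise and $\sigma>0$. We observe $y$ on a cube $\Omega\subset\mathbb Z^d$ with $N$ pixels. The dimension is fixed, with $d=2$ for images.

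The problem is ill-posed without a prior. The common choice is to take the $x_u$ independent and identically distributed, of the form
$$x_u=\sqrt{V_u}\,g_u,\qquad g_u\sim\mathcal N(0,1),\qquad V_u\ge0\text{ independent of }g_u.$$
These Gaussian scale mixtures include the finite mixtures of [2], the hyper-Laplacian densities $\propto e^{-|x|^\alpha}$ used in [3], Student laws and Bernoulli–Gaussian spikes. They also underlie variational and reweighted methods [4]. We allow any law for $V$, and it may depend on $S$.

There are two accounts of why blind deconvolution succeeds. Levin et al. [3] stress that the kernel has far fewer unknowns than the image, so that statistical evidence about it accumulates over the pixels. Krishnan, Bruna and Fergus [1] argue that successful methods, such as [5, 6], work by locating isolated features, whether or not their penalties describe images well. Their Proposition 3.1 shows that a good estimate of $x$ on one region gives a good estimate of $k$. They suggest that extracting such structures is the way to consistent estimators.

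That proposition is a sufficient condition, and it assumes that the local estimate is given. It leaves open whether a better estimator could do without isolated features by averaging over the dense parts of the image.

We show that no estimator can do so uniformly over kernels. Our contributions are as follows.

- We prove a lower bound for every scale mixture of polynomial dynamic range (Theorem 3.1). In the range of sizes (2) below, the worst-case error cannot fall faster than about $1/\log N$ until the image is large enough to contain isolated gradients. To our knowledge this gives the first super-polynomial sample complexity bounds for (1) with a known, independent, non-Gaussian input.
- We give a polynomial-time algorithm that converts isolation into accuracy for every kernel, without knowledge of the prior (Theorem 4.1). Its dependence on the degree of isolation matches the lower bound up to logarithmic factors.
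- We deduce nearly matching upper and lower bounds for the hyper-Laplacian and Bernoulli–Gaussian priors (Section 5).

The analysis concerns independent gradients, so it does not cover extended edges. It also requires some noise, although any inverse power of $S$ is enough.

*Notations:* Let $B_r=\{u\in\mathbb Z^d:|u|_\infty\le r\}$, and let $\|\cdot\|$ be the $\ell_2$ norm. The class $\mathcal K_S$ consists of the kernels supported in $B_S$ with $\|k\|=1$. Errors are measured up to shift and sign:
$$\operatorname{dist}(k,k')=\min_{u,\pm}\|k\pm k'(\cdot-u)\|.$$
Constants $c,C>0$ may change from line to line. They depend only on $d$ and on fixed exponents named in the statement. We always take $S$ larger than such a constant, and $o(1)$ refers to $S\to\infty$. Theorems 3.1 and 4.1 assume
$$S^d\le N\le\exp(S^{2/5}). \tag{2}$$

## 2 Moment and Sparsity Approaches

### 2.1 Higher-Order Statistics

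For an independent non-Gaussian input, the kernel can be identified from higher-order statistics; see Donoho [7] and Lii and Rosenblatt [8]. These results fix the kernel and let $N\to\infty$. They give no control that is uniform over $\mathcal K_S$. Seismologists have long known that the phase of a narrow-band wavelet is hard to estimate from kurtosis [9, 10]. Our hard kernels exploit the same effect, and we show that it limits every estimator.

### 2.2 Sparse Recovery

Ahmed et al. [11] prove recovery when the signals lie in known subspaces, one of them random. Kuo et al. [12] recover a kernel of length $p$ from a noiseless Bernoulli–Gaussian convolution of polynomial length. They allow up to about $\sqrt p$ spikes per kernel length, but require the shifts of the kernel to be incoherent. Sun and Donoho [13] analyse a convex program for the inverse filter. Corollary 5.2 shows that, in the presence of noise, some restriction on the kernel is unavoidable for polynomial guarantees once the overlap exceeds a power of $\log S$.

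### 2.3 Lower Bounds for Related Models

The closest lower bounds concern independent samples. Bandeira et al. [14] use signals with sparse spectra and matching moments in multi-reference alignment, at high noise and fixed dimension. Anderson et al. [15] prove exponential bounds for underdetermined independent component analysis, where the mixing matrices and source laws are chosen for the purpose. Regev and Vijayaraghavan [16] match moments in logarithmic dimension for Gaussian mixtures.

We borrow the idea of hiding phases in a sparse spectrum. In our setting, however, the source law is given, the data form one dependent field, and the noise may be tiny. The masking has to come from the image itself.

## 3 The Role of Isolated Gradients

### 3.1 Isolation

The weights proposed in [1] depend on a gradient and on the energy of the patch around it. We measure isolation with the same two quantities. Put
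$$\|x\|_r^2=\sum_{u\in B_r\setminus\{0\}}x_u^2,\qquad p_r(R)=\mathbb P\big(|x_0|\ge R\,\|x\|_r\big).$$
When $p_r(R)\ll1/N$, a typical image contains no $R$-isolated gradient.

### 3.2 Isolation Is Necessary

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Fix $D>0$ and let $r=S/\log^7S$. Assume (2), and suppose that for some $R>0$*
$$\mathbb P(|x_0|>S^D\sigma)\le N^{-20},\qquad p_r(R)\le N^{-20}. \tag{3}$$
*Consider either of the following cases.*

*(a) $1\le R\le S^{2/5}/\log N$, and $\varepsilon=c/(R\log N\log^3S)$.*

*(b) $R<1$, $\log N\le c\log S\cdot\log(1/R)$, and $\varepsilon=1/3$.*

*Then there are two nonnegative kernels in $\mathcal K_S$, at distance more than $2\varepsilon$, for which the laws of $y$ are within total variation distance $1/3$. Consequently, every estimator errs by more than $\varepsilon$ with probability at least $1/3$ on one of them, even if it knows the prior and $\sigma$.*

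The first condition in (3) only bounds the dynamic range by a power of $S$. Apart from this, the prior enters through $p_r(R)$ alone.

The hard kernels are interference patterns under a smooth envelope $\beta$:
$$k_\varphi(v)\ \propto\ \beta(v)\,\Big|1+\sum_{j=1}^m e^{i(\omega_jv_1-\varphi_j)}\Big|^2. \tag{4}$$
Such patterns are produced by an aperture with $m+1$ openings and unknown phase delays $\varphi_j$. Case (a) uses $m=1$, and case (b) uses $m\asymp\log S$. To read off $\varphi$, one must locate the envelope to within a fringe. An isolated copy of the kernel allows this, while overlapping copies hide the position of each envelope.

The proof has two main steps. First, half of the gradients generate a Gaussian field that masks any single copy of the kernel, even after a complex translation. Second, we expand the contribution of the other half through a truncated logarithm. This turns a product over pixels into a sum, and Poisson summation shows that the sum hardly depends on $\varphi$. The expansion is related to the cumulant expansions of Barbour [20].

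## 4 A Prior-Free Algorithm

If the image contains an isolated gradient, then some patch of $y$ is close to a multiple of $k$. The difficulty is to recognise that patch with no assumption on the kernel or the prior. We construct a score that certifies it.

For a finitely supported $z$, independence gives
$$\Psi(z):=-\log\mathbb E\cos\langle z,y\rangle=\sum_u\Phi\big(\langle z,k(\cdot-u)\rangle\big)+\tfrac12\sigma^2\|z\|^2, \tag{5}$$
where $\Phi=-\log\chi$ and $\chi(s)=\mathbb Ee^{-Vs^2/2}$.

Let $P=4S+1$. A *probe* is a function $z$ on $\mathbb Z^d$, of period $P$ in each coordinate, whose values on one period are independent standard Gaussians. For $e\in\{1,2\}^d$, let $z^e$ be its restriction to $\prod_i[0,e_iP)$. Define
$$\Psi^\circ(z)=\sum_e(-1)^{e_1+\dots+e_d}\,\Psi(z^e).$$
The alternating sum cancels the copies of $k$ that are cut by the boundary.

Let $H_j$ be the Hermite polynomials, orthonormal for $g\sim\mathcal N(0,1)$. We show in Appendix B that for $v\in\mathcal K_S$, $t>0$ and $j\ge3$,
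$$\mathbb E_z\big[H_j(\langle z,v\rangle)\Psi^\circ(tz)\big]=c_j(t)\sum_{u\in B_{2S}}\langle v,k(\cdot-u)\rangle^j,\qquad c_j(t)=\mathbb E[H_j(g)\Phi(tg)]. \tag{6}$$
For large $j$, this score is negligible unless $v$ is close to a signed shift of $k$. The log-characteristic function is a classical tool in source separation [17, 18]. High powers of correlations are used in a similar way in dictionary learning [19].

The algorithm uses integer exponents $C_1,C_2,C_3,C_*$ that depend only on $d$. Put $n=\lfloor N^{1/C_*}\rfloor$ and $n_i=n^{C_i}$. Cut from $\Omega$ cubic blocks of side $2P$, placed on a grid of step $12S$. These blocks are independent, and each step below uses new ones.

1. **Scales.** Take one pixel from each of $n^2$ blocks, and let $y_*$ be the smallest absolute value found. The scales are $t=2^i/y_*$ for integers $|i|\le10\log n$.
2. **Candidates.** Take one patch of radius $S$ from each of $n_1$ blocks. Centre and normalise it to obtain a candidate $v\in\mathcal K_S$.
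3. **Characteristic function.** Draw $n_2$ probes. For each probe $z$, each $e$ and each scale $t$, estimate $e^{-\Psi(tz^e)}$ by averaging $\cos\langle tz^e,y\rangle$ over $n_3$ blocks. Discard $t$ if one of its averages is below $n_3^{-1/4}$.
4. **Selection.** For every candidate $v$, retained scale $t$ and degree $3\le j\le n^{40}$, estimate (6) by averaging over the probes. Accept $(v,t,j)$ if the estimate has absolute value at least $n^{-32}$. Return the $v$ of an accepted triple with the largest $j$, or any candidate if no triple is accepted.

The inputs are $y$ and $S$, and the number of arithmetic operations is polynomial in $N$.

**Theorem 4.1.** *Assume (2) and $n\ge S^d$. Suppose that for some $R>0$*
$$\mathbb P\Big(R\big(\|x\|_{2S}+\sigma S^{d/2}\big)\le|x_0|\le n\sigma\Big)\ge\frac1n. \tag{7}$$
*Then for every $k\in\mathcal K_S$, with probability at least $0.9$, the output satisfies*
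$$\operatorname{dist}(\widehat k,k)\le C\,\frac{(\log N)^{3/2}}{R}.$$

Both theorems give an error of order $1/R$, up to logarithmic factors. Their hypotheses differ in the power of $N$, in the noise term of (7) and in the radius.

The change of radius costs only a polylogarithmic factor in $\log N$. Indeed, split $B_{2S}\setminus\{0\}$ into $I=O(\log^{7d}S)$ sets of at most $|B_r|-1$ points. Conditioning on $x_0$ and applying Jensen's inequality gives $p_{2S}(R/\sqrt I)\ge p_r(R)^I$.

## 5 Results for Standard Priors

Let $N^*(\varepsilon)$ be the smallest $N\ge S^d$ for which some estimator has error at most $\varepsilon$, with probability at least $0.9$, for every $k\in\mathcal K_S$. The estimator may know the prior and $\sigma$. The corollaries below are proved in Appendix C. Their lower bounds already hold for nonnegative kernels.

**Corollary 5.1.** *Fix $0<\alpha\le1$ and $D>0$. Let $x_0$ have density $\propto e^{-|x|^\alpha}$, and let $S^{-D}\le\sigma\le1$. For $S^{-\alpha/4}\le\varepsilon\le1/3$,*
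$$c\max\Big(\log^2S,\ \frac1{\varepsilon\log^3S}\Big)\le\log N^*(\varepsilon)\le C\,\frac{\log^2S}{\varepsilon}.$$
*In particular, $N^*(\varepsilon)=S^{\Theta(\log S)}$ for each fixed $\varepsilon\le1/3$.*

Thus, under the standard prior for natural images, no method recovers all kernels from polynomially many pixels. This includes exact marginalisation over the image with the correct prior.

**Corollary 5.2.** *Fix $D\ge d/2+2$, and let $S^{-D}\le\sigma\le S^{-d/2-2}$. Let $x_0$ be standard Gaussian with probability $\theta$ and zero otherwise, where $\lambda=\theta S^d\in[1,S^{1/3}]$. Then*
$$\frac{c\,\lambda}{\log^{7d}S}\le\log N^*(1/S)\le C(\lambda+\log S),$$
*and the algorithm of Section 4 attains the upper bound. If moreover $\lambda\ge\log^{15d}S$, then $N^*(1/3)\ge S^{c\log\lambda}$.*

A spike has no neighbour within distance $2S$ with probability $e^{-\Theta(\lambda)}$. So waiting for such a spike is optimal for accurate recovery, up to logarithmic factors in the exponent.

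Dense priors can also be easy. Take a Student law with a fixed number of degrees of freedom, $S^{-D}\le\sigma\le1$, and $S^C\le N\le\exp(S^{2/5})$. For small $c$, the event $n^c\le|x_0|\le2n^c$ has probability at least $n^{-1/2}$. Also $\|x\|_{2S}$ is bounded by a fixed power of $S$ with probability at least $1/2$. Theorem 4.1 therefore gives an error bounded by a negative power of $N$, for every kernel, although no gradient is zero.

## 6 Discussion

Within the independent model, our results confirm the view of [1] and supply its converse. The worst-case accuracy is governed by the probability of isolated gradients. Knowing the prior does not compensate for their absence, and it is not needed when they are present.

Several questions remain open. The hard kernels have spectra made of separated islands, and particular kernels, including many camera motions, can be much easier. It would be valuable to have a bound for each kernel, and a version for images with extended edges. We have not determined the logarithmic factors or the sharp dependence on the noise. Finally, the exponents in our algorithm are far too large for practical use, and we do not know whether the reweighting scheme of [1] satisfies a comparable guarantee.

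## A Proof of Theorem 3.1

Put
$$\ell=\log S,\quad L=\log N,\quad J=\lceil L\rceil,\quad w=\frac S{2\ell},\quad M=2\Big\lfloor\frac S{2\ell^4}\Big\rfloor.$$
Thus $\ell\le L\le S^{2/5}$. Distances to $\Omega$ are taken in the sup norm. We use the truncated logarithm
$$\operatorname{Log}_J(p)=-\sum_{j=1}^J\frac{(1-p)^j}j.$$
The absolute values of its coefficients, as a polynomial in $p$, sum to at most $2^{J+1}$.

### A.1 The Kernels

Let $\beta(t)=c_w\prod_{i=1}^d\exp(-\cosh(t_i/w))$, normalised by $\int_{\mathbb R^d}\beta^2=1$. For $|\operatorname{Im}\zeta|\le1$ we have $|e^{-\cosh\zeta}|\le e^{-\cosh(\operatorname{Re}\zeta)/2}$. This bound and a contour shift give
$$|\widehat\beta(\xi)|\le Cw^{d/2}e^{-w|\xi|_1},\qquad |\beta(t)|\le e^{-S|\operatorname{Re}t|_\infty/4}\ \text{ if }|\operatorname{Re}t|_\infty\ge S,\ |\operatorname{Im}t|_\infty\le w. \tag{8}$$

For $\psi\in\mathbb R^m$, let
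$$a(\psi)=c_m\Big|1+\sum_je^{i\psi_j}\Big|^2=\sum_{\nu\in\mathcal D}a_\nu e^{i\nu\cdot\psi},\qquad \sum_\nu a_\nu^2=1.$$
Here $|\mathcal D|\le(m+1)^2$, and $|\nu|_1\le2$ on $\mathcal D$. The constant coefficient is $(m+1)c_m$ and the other $m(m+1)$ coefficients equal $c_m$. Hence
$$\Xi(\psi):=\sum_\nu a_\nu^2e^{i\nu\cdot\psi}=\frac{m(m+1)+|1+\sum_je^{i\psi_j}|^2}{(m+1)(2m+1)}.$$

Given $\omega\in\mathbb R^m$, define
$$G(t,\psi)(v)=\beta(v-t)\,a(\omega v_1-\psi),\qquad v\in\mathbb Z^d,$$
and extend it holomorphically in $(t,\psi)$. The translate of $G(0,\varphi)$ by $u$ is $G_u^\varphi:=G(u,\varphi+\omega u_1)$. Let $k_\varphi$ be the normalised restriction of $G(0,\varphi)$ to $B_S$. Let $\rho(t)=\int\beta(s-t)\beta(s)\,ds$.

**Proposition A.1.** *Assume (2) and (3). Let $1\le m\le41\ell$, $n\ge4$, $\tau\ge1$, $S^{-1}\le\kappa\le1$ and $T\ge100m^2$. Suppose that*
$$\kappa Re^{2\tau}\le1,\qquad \min(\kappa T,\kappa\tau n)\ge100\big(L+m\log(7/\kappa)\big), \tag{9}$$
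$$\operatorname{dist}(\nu\cdot\omega,\pi\mathbb Z)\ge T/M\quad\text{for all }\nu\in\mathbb Z^m\text{ with }0<|\nu|_1\le n. \tag{10}$$
*Then for every $\varphi\in[-\pi,\pi]^m$, the laws of $y$ under $k_\varphi$ and $k_0$ are at total variation distance $o(1)$. Moreover, for $t\in\mathbb Z^d$,*
$$\langle k_\varphi(\cdot-t),k_0\rangle=\rho(t)\,\Xi(\varphi+\omega t_1)+O(N^{-\ell}). \tag{11}$$

We first prove (11). Expand both factors $a$ in $\langle G_t^\varphi,G_0^0\rangle$ and apply Poisson summation. By a contour shift, the Fourier transform of $\beta(\cdot-t)\beta$ is bounded by $Ce^{-w|\xi|_1}$. The terms with $\nu=\nu'$ at frequency zero give $\rho(t)\Xi(\varphi+\omega t_1)$. By (10), all the others sum to $O(|\mathcal D|e^{-wT/M})$, and $wT/M\ge\ell^3L$.

The same computation shows that $\|G(0,\varphi)\|^2$ equals $1$ up to this error. Together with (8), this gives
$$\|k_\varphi-G(0,\varphi)\|_{\ell_1}\le N^{-\ell}, \tag{12}$$
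and (11) follows. The next three subsections prove the total variation bound.

### A.2 Reduction to Bounded Variances

Choose $x_*$ with $\mathbb P(|x_0|>x_*)\le N^{-10}\le\mathbb P(|x_0|\ge x_*)$. By (3) and independence,
$$x_*\le S^D\sigma,\qquad \mathbb P(\|x\|_r\le x_*/R)\le N^{-10}.$$
In particular $x_*>0$, since otherwise $\|x\|_r$ would vanish with high probability.

Since $\mathbb P(g^2>L)\ge1/N$, we have $\mathbb P(V>x_*^2/L)\le N^{-9}$. Replace $V$ by $\min(V,x_*^2/L)$. This changes the law of $y$ by $o(1)$, and afterwards $\mathbb P(\|x\|_r\le x_*/R)\le1/N$.

Let $q(b)=\mathbb E\min(V/b^2,1)$ and $b_0=x_*/(R\sqrt L)$. Then
$$(1-q(b_0))^{|B_r|}\le\mathbb E\exp(-\|x\|_r^2/b_0^2)\le2/N.$$
So $q(b_0)\ge q_0:=L/(4|B_r|)$, where $q_0=o(1)$. By continuity, $q(b)=q_0$ for some $b\ge b_0$, and then $b^2\le x_*^2/(Lq_0)$. Dividing the image by $b$, we may assume
$$V\le R^2,\qquad \mathbb E\min(V,1)=q_0,\qquad \sigma\ge S^{-D-d}. \tag{13}$$
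Note also that $R\le S$ by (9).

Let $\Lambda$ be the set of lattice points within distance $2S$ of $\Omega$, so $|\Lambda|\le CN$. From now on, all vectors $G$ are restricted to $\Omega$. Replace $y$ by $\sum_{u\in\Lambda}x_uG_u^\varphi+\sigma\eta$. Conditioning on $x$ and using (12), this costs at most $|\Lambda|RN^{-\ell}/\sigma=o(1)$ in total variation.

Split $\Lambda$ into two classes according to the parity of $u_1$. We change the phase from $0$ to $\varphi$ on one class at a time. It suffices to treat one such change, on a class $U$, while the other class $U'$ has a fixed phase $\varphi'$.

Given $(V_u)_{u\in U'}$, the field
$$Z=\sum_{u\in U'}x_uG_u^{\varphi'}+\sigma\eta$$
is Gaussian with a covariance $\Gamma\succeq\sigma^2I$. For $z\in\mathbb C^\Omega$, write $\|z\|_\Gamma^2=z^*\Gamma^{-1}z$.

### A.3 The Image Masks Each Copy of the Kernel

**Lemma A.2.** *With probability $1-o(1)$ over $(V_u)_{u\in U'}$,*
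$$\|G(t,\psi)\|_\Gamma\le\frac{e^{2|\operatorname{Im}\psi|_\infty}}{4\sqrt{J+1}} \tag{14}$$
*for all $\psi\in\mathbb C^m$ and all $t\in\mathbb C\times\mathbb R^{d-1}$ with $|\operatorname{Im}t_1|\le M$.*

*Proof.* Put $\mu=q_0M^d/2$, so that $cL\ell^3\le\mu\le S^d$. For a cube $Q\subset\Lambda$ of $M^d$ points, consider the Hermitian form
$$W_Q(b)=\sum_{u\in Q\cap U'}\min(V_u,1)\Big|\sum_{\nu\in\mathcal D}b_\nu e^{-i\nu\cdot\omega u_1}\Big|^2.$$
Its mean has diagonal entries $\mu$. By (10) and a geometric sum, its other entries have modulus at most $\pi\mu/T$. The smallest eigenvalue of the mean is therefore at least $\mu/2$.

We use the matrix Chernoff inequality [21]. It states that a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $K$, with mean at least $\mu'I$, is at least $\mu'I/2$ except with probability $pe^{-\mu'/(8K)}$. Here $p=K=|\mathcal D|\le C\ell^2$, so the exponent is at least $cL\ell$. Combine this with the scalar Chernoff bound and a union bound over at most $CN$ cubes. With probability $1-o(1)$, every $Q$ satisfies
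$$W_Q(b)\ge\frac\mu4|b|^2\ \text{ for all }b,\qquad \sum_{u\in Q\cap U'}\min(V_u,1)\le2\mu. \tag{15}$$

Fix a real $z$ with $z^T\Gamma z\le1$. Then $\|z\|\le S^{D+d}$. Define $f(t)\in\mathbb C^{\mathcal D}$ by
$$f_\nu(t)=a_\nu\sum_{v\in\Omega}z_v\beta(v-t)e^{i\nu\cdot\omega v_1},\qquad\text{so that}\qquad z^TG(t,\psi)=\sum_\nu f_\nu(t)e^{-i\nu\cdot\psi}.$$

Split $\beta=\beta^{\rm lo}+\beta^{\rm hi}$ by cutting its spectrum at $|\xi|_\infty=\xi_0:=C'\ell/w$, and split $f$ accordingly. For $|\operatorname{Im}t_1|\le M$, Parseval's identity and (8) give
$$\|\beta^{\rm hi}(\cdot-t)\|_{\ell_2(\mathbb Z^d)}\le\sup_\xi\sum_{p\in\mathbb Z^d}\big|\widehat{\beta^{\rm hi}}(\xi+2\pi p)\big|e^{M|\xi_1+2\pi p_1|}\le Cw^{d/2}e^{-w\xi_0/4}.$$
Choose $C'=C'(d,D)$ so that $|f^{\rm hi}|\le S^{-2d}$ on this strip.

Let $F=\sup_{\mathbb R^d}|f^{\rm lo}|$. Bernstein's inequalities for functions of exponential type give $|\partial_if^{\rm lo}|\le\xi_0F$ on $\mathbb R^d$, and $|f^{\rm lo}|\le e^{M\xi_0}F$ on the strip. Here $M\xi_0\le C/\ell^2$.

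We claim that $F\le5/\sqrt\mu$. This is clear if $F\le S^{-d}$. Otherwise choose a real $t_0$ with $|f^{\rm lo}(t_0)|\ge F/2$. By (8), $t_0$ lies within distance $S$ of $\Omega$. So there is a cube $Q\subset\Lambda$ all of whose points are within distance $M$ of $t_0$. On $Q$ we have $|f(u)-f^{\rm lo}(t_0)|\le CF/\ell^2$. By (15) and the triangle inequality,
$$1\ge\Big(\sum_{u\in Q\cap U'}\min(V_u,1)\,(z^TG_u^{\varphi'})^2\Big)^{1/2}\ge\frac{\sqrt\mu\,F}4-\sqrt{2\mu|\mathcal D|}\,\frac{CF}{\ell^2}\ge\frac{\sqrt\mu\,F}5.$$
This proves the claim. Hence
$$|z^TG(t,\psi)|\le C\sqrt{|\mathcal D|/\mu}\;e^{2|\operatorname{Im}\psi|_\infty}\le C(L\ell)^{-1/2}e^{2|\operatorname{Im}\psi|_\infty}.$$
Taking the supremum over $z$ bounds the $\Gamma$-norms of the real and imaginary parts of $G$. Since $\ell\to\infty$, (14) follows. $\square$

### A.4 Changing the Phase

Fix variances on $U'$ for which (14) holds. Call a function $f$ *admissible* if $f(z)=\mathbb EH(Z+z)$ for some measurable $H$ with $|H|\le1$. The formula
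$$f(z)=\mathbb E\big[H(Z)\exp(z^T\Gamma^{-1}Z-\tfrac12z^T\Gamma^{-1}z)\big]$$
extends $f$ to an entire function. Computing the first absolute moment and the variance of the exponential gives
$$|f(z)|\le e^{\|\operatorname{Im}z\|_\Gamma^2/2},\qquad |f(z)-f(0)|^2\le e^{\|z\|_\Gamma^2}-1. \tag{16}$$

For $s\in[0,1]$, define commuting operators by $A_u(s)f(z)=\mathbb Ef(z+x_0G_u^{s\varphi})$. They preserve admissibility. It is enough to show that the derivative of $\prod_{u\in U}A_u(s)f(0)$ is $o(1)$, uniformly in $s$ and in admissible $f$.

Since $1=p\operatorname{Log}_J'(p)+(1-p)^J$, we have
$$\dot A_u=A_u\,\frac d{ds}\operatorname{Log}_J(A_u)+\dot A_u(I-A_u)^J. \tag{17}$$
Insert this in the product rule. We bound the two resulting sums separately.

*The remainder.* Write $Z$ as a sum of $J+1$ independent Gaussian vectors of covariance $\Gamma/(J+1)$, and let $K$ be the operator that averages over one of them. Then $f=K^{J+1}H$. For bounded $h$,
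$$|Kh(z+z')-Kh(z)|\le\|h\|_\infty\min\big(2,\sqrt{J+1}\,\|z'\|_\Gamma\big).$$
By (13) and (14), the operator $(I-A_u)K$ has norm at most $\mathbb E\min(2,|x_0|)\le2\sqrt{q_0}\le e^{-3}$ on bounded functions. Cauchy's estimate applied to (14) shows that $\dot A_uK$ has norm at most $CR$. Assigning one factor $K$ to each of these $J+1$ operators, the remainders contribute at most $CNRe^{-3J}=o(1)$.

*The main term.* Fix $s$, and freeze the admissible function $f_s=\prod_uA_u(s)f$. The main term is a linear combination, with total coefficient at most $2^{J+1}$, of quantities
$$\frac d{ds'}\sum_{u\in U}h(u,s'\varphi+\omega u_1)\Big|_{s'=s},\qquad h(t,\psi)=\mathbb Ef_s\big(X\,G(t,\psi)\big)-f_s(0). \tag{18}$$
Here $X$ is a sum of at most $J$ independent copies of $x_0$. It is conditionally Gaussian, with variance at most $JR^2$.

Consider the region $|\operatorname{Im}t_1|\le\kappa M$, $|\operatorname{Im}\psi|_\infty\le\kappa\tau$, with $t_2,\dots,t_d$ real. The function
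$$\zeta\mapsto G\big(\operatorname{Re}t+\zeta\operatorname{Im}t/\kappa,\ \operatorname{Re}\psi+\zeta\operatorname{Im}\psi/\kappa\big)$$
has $\Gamma$-norm at most $e^{2\tau}/(4\sqrt J)$ on the unit disc. It is real at $0$ and equals $G(t,\psi)$ at $i\kappa$. Schwarz's lemma and (9) give
$$\|\operatorname{Im}G(t,\psi)\|_\Gamma\le\frac{\kappa e^{2\tau}}{2\sqrt J}\le\frac1{2R\sqrt J}.$$
By (16), $h$ is holomorphic in $(t_1,\psi)$ on this region, and $|h|\le1+\mathbb Ee^{g^2/8}\le3$.

Suppose next that $\operatorname{Re}t$ is at distance $\delta\ge S$ from $\Omega$. Then (8), (13) and $Re^{2\tau}\le S$ give $R\sqrt J\,\|G\|_\Gamma\le e^{-2\delta}$. The second bound in (16) now gives $|h|\le e^{-\delta}$.

Expand $h(t,\psi)=\sum_{\nu\in\mathbb Z^m}h_\nu(t)e^{i\nu\cdot\psi}$. By a contour shift in $\psi$, each $h_\nu$ satisfies the same two bounds multiplied by $e^{-\kappa\tau|\nu|_1}$. Apply Poisson summation in $u_1$ over its parity class, and shift the $t_1$ contour by $\pm i\kappa M$. Summing over the other coordinates, we obtain
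$$\Big|\sum_{u\in U}h_\nu(u)e^{i\nu\cdot\omega u_1}\Big|\le CN\exp\big(-\kappa\tau|\nu|_1-\kappa M\operatorname{dist}(\nu\cdot\omega,\pi\mathbb Z)\big).$$
We used $\kappa M\ge1$, which follows from (9) and (10). The points outside $\Lambda$, added to complete the sum, contribute at most $CNe^{-S-\kappa\tau|\nu|_1}$, which the right side absorbs.

The derivative in (18) removes the term $\nu=0$ and multiplies the others by at most $\pi|\nu|_1$. Use (10) for $|\nu|_1\le n$, together with
$$|\nu|_1e^{-\kappa|\nu|_1/3}\le7/\kappa,\qquad \sum_\nu e^{-\kappa|\nu|_1/3}\le(7/\kappa)^m.$$
The main term is then at most
$$C\,2^JN(7/\kappa)^{m+1}\big(e^{-\kappa T}+e^{-\kappa\tau n/3}\big).$$
This is $o(1)$ by (9), which completes the proof of Proposition A.1. $\square$

### A.5 Choice of the Frequencies

*Case (a).* Take
$$m=1,\quad \tau=1,\quad \kappa=e^{-2}/R,\quad n=T=\lceil1500RL\rceil,\quad \omega=T/M,\quad \varphi=\pi.$$
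Condition (9) holds. Since $RL\le S^{2/5}$, we have $n\omega\le\pi/2$, which gives (10).

Now $\Xi(\pi+\omega t_1)=(2-\cos\omega t_1)/3$. If $|t_1|\le\pi/(2\omega)$, the main term of (11) is at most $2/3$. Otherwise it is at most
$$\rho(t)\le1-c\min(1,t_1^2/w^2)\le1-c/(w\omega)^2.$$
The first inequality holds because $\rho(w\,\cdot)$ is a fixed autocorrelation, which has a strict nondegenerate maximum at $0$ and vanishes at infinity. The correlations are nonnegative, and $1\le w\omega\le CRL\ell^3$. Hence $\operatorname{dist}(k_\pi,k_0)\ge c/(RL\ell^3)$.

*Case (b).* Take
$$m=\lceil40\ell\rceil,\quad \kappa=1,\quad e^{2\tau}=1/R,\quad T=M/\sqrt S,\quad n=\lfloor c_1\ell\rfloor.$$
For a small absolute constant $c_1$, the number of $\nu$ with $|\nu|_1\le n$ is at most $\binom{2m+n}{n}\le S^{1/4}$. For $\omega$ uniform in $[0,\pi]^m$, each nonzero $\nu$ violates (10) with probability at most $S^{-1/2}$. So some $\omega$ satisfies (10). If the constant $c$ in case (b) is small, then $\tau\ge1$ and (9) holds.

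Now take $\varphi$ uniform in $[-\pi,\pi]^m$. By Hoeffding's inequality, $|\sum_je^{i(\varphi_j+\omega_jt_1)}|>m/3$ has probability at most $4e^{-m/36}$. So some $\varphi$ avoids this event for all integers $|t_1|\le2S$. For these shifts, (11) is at most $5/9+o(1)$. For larger shifts the supports are disjoint. Hence $\operatorname{dist}(k_\varphi,k_0)>2/3$.

In both cases, no estimate is within $\varepsilon$ of both kernels. The two failure probabilities therefore sum to at least $2/3$. $\square$

## B Proof of Theorem 4.1

In this appendix $L=\log n$ and $J=\lceil L\rceil$. The function $\Phi$ is even, and it is increasing and concave in $s^2$, with $\Phi(0)=0$. Therefore
$$\Phi(bs)\le\max(1,b^2)\Phi(s),\qquad 0\le s\Phi'(s)\le2\Phi(s)\quad(s>0). \tag{19}$$

### B.1 The Score

Consider the term of a site $u$ in $\Psi(z^e)$. In each coordinate, it depends only on the residue of $u_i$ modulo $P$ and on the set
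$$\{j\in[-S,S]:u_i+j\in[0,e_iP)\}.$$
Passing from $e_i=1$ to $e_i=2$ adds, for each residue, one site for which this set is the whole interval. The counts for all other nonempty sets are unchanged. Counts multiply across coordinates, and the noise term behaves in the same way. So
$$\Psi^\circ(z)=\sum_{u\in B_{2S}}\Phi\big(\langle z,k(\cdot-u)\rangle\big)+\tfrac12\sigma^2\|z\|^2,$$
where $\|z\|$ is taken over one period.

Since $P=4S+1$, the variables $\langle z,v\rangle$ and $\langle z,k(\cdot-u)\rangle$ are standard Gaussians with correlation $\langle v,k(\cdot-u)\rangle$. For standard Gaussians $g,g'$ with correlation $\varrho$, we have $\mathbb E[H_j(g')\mid g]=\varrho^jH_j(g)$. The quadratic noise term is orthogonal to $H_j(\langle z,v\rangle)$ for $j\ge3$. This proves (6).

### B.2 Accepted Triples Are Accurate

Condition on the scales and candidates. Take $C_2=C_1+200$ and $C_3\ge420$. By Hoeffding's inequality, with probability $1-o(1)$, all averages in Step 3 are within $n_3^{-1/3}$ of their means. For a retained scale, every $\Psi(tz^e)$ is then at most $\log n_3$, and its estimate has error at most $2n_3^{-1/12}$.

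Call $t$ *moderate* if $\Phi(t)+\sigma^2t^2\le n^3$. Fix a shift of $k$ supported in $[0,P)^d$. With probability $1-o(1)$, its inner product with the first probe has modulus at least $1/n$. A retained scale then satisfies
$$\Phi(t/n)+\frac{\sigma^2t^2}{2n^2}\le\log n_3,$$
so it is moderate by (19).

For moderate $t$, (19) gives $|c_j(t)|\le2n^3$ and $\Psi^\circ(tz)\le n^3P^d(1+\|z\|^2)$. The Hermite recurrence gives $\mathbb E[g^4H_j(g)^2]\le Cj^2$. Decomposing $z$ along $v$, and using $P^d\le Cn$ and $j\le n^{40}$, we get
$$\mathbb E\big[H_j(\langle z,v\rangle)^2\Psi^\circ(tz)^2\big]\le Cn^{88}.$$

There are at most $n_1n^{41}$ triples. Apply Chebyshev's inequality and a union bound to those with moderate $t$. With probability $1-o(1)$, every probe average computed with the exact $\Psi^\circ$ is within $n^{-34}$ of (6), and every average of $|H_j|$ is at most $2$. All the scores computed in Step 4 are then within $n^{-33}$ of (6).

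An accepted triple therefore satisfies $\max_u|\langle v,k(\cdot-u)\rangle|^j\ge n^{-37}$. It follows that
$$\operatorname{dist}(v,k)^2\le74L/j. \tag{20}$$

### B.3 A Triple of High Degree Is Accepted

Put $j_0=\lfloor R^2/(960LJ)\rfloor$. We may assume $j_0\ge200L$. Otherwise $R\le CL^{3/2}$, and the theorem is trivial because distances are at most $\sqrt2$. By (20), it suffices to show that a triple with $j\ge j_0$ is accepted with probability $1-o(1)$.

*A good scale.* Let $Y=\|x\|_{2S}+\sigma S^{d/2}$, and let $a$ be a median of $Y$ conditioned on the event in (7). Then
$$\mathbb P(Y\le a)\ge\frac1{2n},\qquad \mathbb P(Ra\le|x_0|\le n\sigma)\ge\frac1{2n}. \tag{21}$$
Hence $\sigma S^{d/2}\le a\le n\sigma/R$, and $j_0\le n^2$.

A pixel satisfies $|y|\le2a$ with probability at least $1/(4n)$, and $|y|<\sigma n^{-3}$ with probability at most $n^{-3}$. So $n^{-4}\le y_*/a\le2$ with probability $1-o(1)$. Some scale $t$ then lies in $[1/(2a),1/a]$, and we fix it.

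For $s=\sqrt L/a$, (21) gives $(\mathbb Ee^{-s^2x_0^2})^{|B_{2S}|-1}\ge n^{-3}$. Also $\mathbb Ee^{-s^2x_0^2}=\mathbb E(1+2s^2V)^{-1/2}$, and
$$1-e^{-b/2}\le C\big(1-(1+2b)^{-1/2}\big)\qquad(b\ge0).$$
So $1-\chi(s)\le CL/S^d=o(1)$. Put $f(g)=\Phi(tg)$ and $W=t^2V$. Then
$$0\le f(g)\le\frac{C(L+g^2)}{S^d},\qquad \mathbb P\Big(\frac{R^2}{24L}\le W\le n^6\Big)\ge\frac1{3n}. \tag{22}$$
The first bound follows from (19). The second follows from (21) after excluding the event $g_0^2\notin[n^{-4},6L]$.

With probability $1-o(1)$, all probe values and all responses $\langle z^e,k(\cdot-u)\rangle$ have square at most $CL$. By (5), (22) and $\sigma^2t^2\le S^{-d}$, we then have $\Psi(tz^e)\le C_4L$. The constant $C_4$ depends on $d$ and $C_2$, but not on $C_3$. Choosing $C_3\ge4C_4+420$ ensures that $t$ is retained.

**Lemma B.1.** *There is an even $j\in[j_0,n^{40}]$ with $|c_j(t)|\ge n^{-30}$.*

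*Proof.* Write $c_j=c_j(t)$, and let $\|\cdot\|_\gamma$ be the Gaussian $L^2$ norm. By (22), $\|f\|_\gamma\le1$ and $0\le f\le1$ on $[-1,1]$. Let $p=\sum_{j<j_0}c_jH_j$, which is an even polynomial. Suppose that $\|f-p\|_\gamma\le n^{-9}$.

Then $|p|\le4$ on $[-1,1]$. Otherwise, Markov's inequality for the derivative of a polynomial would give $|p|>2$ on an interval of length $1/(2j_0^2)\ge n^{-4}/2$, a contradiction.

From $H_j'=\sqrt jH_{j-1}$ and $|H_j(0)|\le1$, we get $|H_j(\zeta)|\le e^{\sqrt j|\zeta|}$. Thus $|p(\zeta)|\le e^{\sqrt{j_0}(1+|\zeta|)}$. By Cauchy's estimates on $|\zeta|=e$, the Taylor polynomial $\tilde p$ of degree $i=\lceil4\sqrt{j_0}\rceil$ is within $1$ of $p$ on the unit disc. Bernstein's growth inequality for polynomials bounded on $[-1,1]$ gives
$$|\tilde p(\zeta)|\le5\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^i\le5e^{i|\zeta|}.$$
So $|p|\le C$ on $|\zeta|\le j_0^{-1/2}$. The entire function $e^{-p(\sqrt s)}$ is therefore bounded by $C$ on $|s|\le1/j_0$.

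Let $\Delta$ be the forward difference in $s$, with step $h=1/(20Jj_0)$. For $0\le s\le n^{-6}$, Cauchy's estimate gives
$$\big|\Delta^Je^{-p(\sqrt s)}\big|\le C\,h^JJ!\,(2j_0)^J\le C\,10^{-J}.$$
On the other hand, $hW/2\ge1$ on the event in (22), so
$$\big|\Delta^Je^{-f(\sqrt s)}\big|=\mathbb E\big[e^{-sW/2}(1-e^{-hW/2})^J\big]\ge\frac{2^{-J}}{5n}.$$
Integrating over $s\in[0,n^{-6}]$ yields
$$n^{-6}\Big(\frac{2^{-J}}{5n}-C\,10^{-J}\Big)\le2^J\int_0^1\big|e^{-f(\sqrt s)}-e^{-p(\sqrt s)}\big|\,ds\le C\,2^Jn^{-9}.$$
This is impossible for large $n$, since $5^J\ge n^{1.6}$ and $4^J\le4n^{1.4}$. Hence $\sum_{j\ge j_0}c_j^2>n^{-18}$.

It remains to discard the very high degrees. Let $\tilde f(g)=f(\max(|g|,n^{-20}))$. Then $\|f-\tilde f\|_\gamma^2\le n^{-20}$. By (19) and (22), $\|\tilde f'\|_\gamma^2\le Cn^{20}$. Since $H_j'=\sqrt jH_{j-1}$, it follows that $\sum_{j>n^{40}}c_j^2\le Cn^{-20}$.

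So some $j\in[j_0,n^{40}]$ has $c_j^2\ge n^{-60}$. This $j$ is even because $f$ is even. $\square$

The degree $j$ may be much larger than $j_0$, and its score then calls for a more accurate candidate. The next lemma shows that the prior supplies one.

**Lemma B.2.** *For this $j$, $\ \mathbb P\big(W>j/(200L^2)\big)\ge n^{-34}$.*

*Proof.* Let $f_J(g)=-\operatorname{Log}_J(\chi(tg))$. Then $0\le f-f_J\le\min(1,f)^Jf$. By (22), $f\le e^{-40}$ where $g^2\le300L$. The remaining region contributes at most $Cn^{-37}$ to $\|f-f_J\|_\gamma$. Thus $\|f-f_J\|_\gamma\le n^{-31}$.

The coefficients of $\operatorname{Log}_J$ have absolute sum at most $2^{J+1}\le n$. So for some $1\le i\le J$,
$$\big|\mathbb E[H_j(g)\chi(tg)^i]\big|\ge n^{-32}.$$
Now $\chi(tg)^i=\mathbb Ee^{-W'g^2/2}$, where $W'$ is a sum of $i$ independent copies of $W$. For even $j$ and $b\ge0$,
$$\mathbb E\big[H_j(g)e^{-bg^2/2}\big]=\frac{(j-1)!!}{\sqrt{j!}}\,(1+b)^{-1/2}\Big(\frac{-b}{1+b}\Big)^{j/2}. \tag{23}$$
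The modulus of (23) is at most $e^{-j/(2+2b)}$. Hence $2+2W'>j/(33L)$ with probability at least $n^{-33}$. Since $j\ge200L$, this event implies $W'>j/(100L)$. One of the at most $2L$ summands then exceeds $j/(200L^2)$, and a union bound finishes the proof. $\square$

*A good candidate.* A patch has the form $x_0k+\zeta$, where $\zeta$ is independent of $x_0$. Given the magnitudes of the other gradients, their signs are independent, so the conditional mean of $\|\zeta\|^2$ is at most $3^dY^2$. By (21) and Markov's inequality,
$$\mathbb P\big(\|\zeta\|^2\le2\cdot3^da^2\big)\ge\frac1{4n}.$$

Intersect this event with the event of Lemma B.2 at the central site, and with $g_0^2\ge400\cdot3^dL$. The three events are independent, and their intersection has probability at least $n^{-C_1+1}$ for a suitable $C_1=C_1(d)$. On it, $\|\zeta\|^2/x_0^2\le L/j$. The normalised patch $v$ then satisfies
$$\langle v,k\rangle^j\ge(1-L/j)^{j/2}\ge1/n.$$

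With probability $1-o(1)$, one of the $n_1$ candidates has this property. Since $j$ is even, all terms of the sum in (6) are nonnegative. The score thus has modulus at least $n^{-31}$, and the triple is accepted.

The constants were chosen in the order $C_1,C_2,C_4,C_3$. Taking $C_*=C_1+C_3+3$ provides enough blocks. $\square$

## C Proofs of the Corollaries

A larger image can always be cropped, so it suffices to prove each lower bound at one value of $N$. In both corollaries, the first condition of (3) holds with $D+1$ in place of $D$ for the values of $N$ used below.

### C.1 Corollary 5.1

For $\alpha\le1$, the function $e^{-s^\alpha}$ is completely monotone. So the prior is a scale mixture of Laplace laws, and $V$ is a scale mixture of exponential laws. By the theorem of Goldie and Steutel [22], every such mixture is infinitely divisible.

*Lower bound.* Let $\log N\le S^{\alpha/4}$. Except with probability $N^{-20}$, we have $|x_0|\le CS^{1/4}$ and, by Chernoff's bound, $\|x\|_r^2\ge c|B_r|$. Therefore $p_r(S^{-1/5})\le N^{-20}$. Theorem 3.1(b) gives $\log N^*\ge c\log^2S$. Theorem 3.1(a) with $R=1$ gives the other term whenever it is the larger one.

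*Upper bound.* Take $t=S^{-d/2}$, and use all $K\ge\sqrt N$ blocks. For every $z$, estimate $\Psi(tz^e)$ by $-\log\max(\widehat\chi,K^{-1/4})$, where $\widehat\chi$ is the block average of the cosines.

Since $\Phi(s)\le s^2\,\mathbb EV/2$, the quantity $\Psi(tz^e)$ is at most a constant times an average of squared Gaussians of variance at most $1$. By Jensen's inequality, $\mathbb E_ze^{c\Psi}\le2$. Where $\Psi\le\frac14\log K$, the mean squared error of the estimate is at most $K^{-1/2}$. Elsewhere the error is at most $\Psi$.

So with probability at least $0.9$, the estimate of $\Psi^\circ(t\,\cdot)$ has Gaussian $L^2$ error at most $N^{-c}$. Integrate over $z$ exactly. By Cauchy–Schwarz, we obtain all the scores (6) to within $N^{-c}$, uniformly in $v$ and $j$.

Infinite divisibility gives
$$\Phi(s)=\tfrac12b_0s^2+\int(1-e^{-bs^2/2})\,\Pi(db),$$
with a fixed nonzero positive measure $\Pi$. For even $j\ge4$, all the contributions (23) have the same sign. Restricting to a compact interval in $(0,\infty)$ of positive $\Pi$-mass gives $|c_j(t)|\ge S^{-Cj}$. The prior is known, so we obtain $\sum_u\langle v,k(\cdot-u)\rangle^j$ to within $S^{Cj}N^{-c}$.

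Let $T_i$ be the Chebyshev polynomial of degree $i=\lceil C\varepsilon^{-1}\log S\rceil$, and put
$$q(s)=s^4\,T_i\Big(\frac s{1-\varepsilon^2/2}\Big)^2.$$
This polynomial is even and nonnegative, and its coefficients have absolute sum at most $C^i$. It is at most $1$ for $|s|\le1-\varepsilon^2/2$, while $q(1)\ge\cosh^2(i\varepsilon)\ge P^d+3$.

If $\log N\ge C\varepsilon^{-1}\log^2S$, we therefore know $\sum_uq(\langle v,k(\cdot-u)\rangle)$ to within $1$, uniformly in $v$. A maximiser of this estimate over $\mathcal K_S$ has true value at least $q(1)-2>P^d$. So one of its $P^d$ correlations exceeds $1-\varepsilon^2/2$ in modulus, and its error is less than $\varepsilon$. $\square$

### C.2 Corollary 5.2

Let $\lambda_r=\theta(|B_r|-1)\ge\lambda/\log^{7d}S$. Since $\mathbb Ee^{-x_0^2}\le e^{-0.4\theta}$, we have $\mathbb P(\|x\|_r^2\le\lambda_r/4)\le e^{-\lambda_r/8}$. With the Gaussian tail bound for $x_0$, this gives
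$$p_r(R)\le2e^{-R^2\lambda_r/8}\qquad(R\le1).$$

Apply Theorem 3.1(a) with $R=1$ and $\log N=c\lambda/\log^{7d}S$. The resulting error exceeds $1/S$, which proves the first lower bound. If this $N$ is below $S^d$, the bound holds by the definition of $N^*$.

When $\lambda\ge\log^{15d}S$, apply Theorem 3.1(b) with $R=\lambda^{-1/6}$ and $\log N=c\log S\log\lambda$. Here $R^2\lambda_r\ge\log^3S$, so (3) holds. This proves the second lower bound.

For the upper bound, the event that $1\le|x_0|\le2$ and $\|x\|_{2S}=0$ has probability at least $c\theta e^{-C\lambda}$. So (7) holds with $R=S^2$ when $\log N=C(\lambda+\log S)$. Theorem 4.1 gives an error of at most $CS^{1/2}/S^2\le1/S$. $\square$
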